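# The Exact Cost of Privacy for Learning with (Sliced) Wasserstein Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodríguez-Vítores, Lalanne and Loubes showed that the gradient of the squared sliced Wasserstein distance has sensitivity $O(1/n)$, like the gradient of an average. We determine how far this low cost of privacy extends. Consider the loss $W_p^p$ averaged over $k$-dimensional projections, with a fixed number of trainable parameters. For every $p>1$ and every $k$, we find up to constant factors the smallest gradient norm that an $\varepsilon$-differentially private algorithm can guarantee. Let $N=n\varepsilon$. For $p\ge2$, it is $\log N/N$ if $k=1$, $1/(\sqrt N\log N)$ if $k=2$, and $1/\sqrt N$ if $k\ge3$. For $1<p<2$, it is $N^{1-p}$ if $k=1$ and $N^{1/p-1}$ if $k\ge2$. A rate close to $1/n$ therefore requires both one-dimensional slices and $p\ge2$, whatever the algorithm. The main lower bound uses transport along a snowflake curve. Its optimality in the plane follows from a sharp discrete form of Sard's theorem.

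## 1 Introduction

Differential privacy [2] limits what a trained model reveals about any one record. Its cost is small when the loss is an average, since a record then moves the gradient by $O(1/n)$. Optimal transport losses are not averages: replacing one record can change the partner of every other record.

Rodríguez-Vítores, Lalanne and Loubes [1] proved that the $O(1/n)$ bound nevertheless holds for $W_2^2$ on the line, and hence for the sliced distance $SW_2^2$. They used it to train autoencoders and fair predictors privately. They also showed that the bound fails for the unpowered distance $W_p$, and proposed $W_p^p$ with $p>1$ as a next step.

We ask whether slicing and the quadratic cost are needed for private learning itself, or only for that analysis. An example with large sensitivity would not settle this, since an algorithm may avoid the bad parameter values or may not use gradients at all.

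Let $\mathbf D=(\mathbf X,\mathbf Z)\in\mathcal X^n\times\mathcal Z^n$, with empirical measures $P_{\mathbf X}$ and $P_{\mathbf Z}$. Let $g_\theta:\mathcal X\to\mathbb R^d$ and $h_\theta:\mathcal Z\to\mathbb R^d$ depend on $\theta\in\mathbb R^r$. For $p>1$ and $1\le k\le d$, we study

$$
\mathscr L_{\mathbf D}(\theta)=\int W_p^p\big((\operatorname{Pr}_E\circ g_\theta)\#P_{\mathbf X},\,(\operatorname{Pr}_E\circ h_\theta)\#P_{\mathbf Z}\big)\,d\mu(E),
\qquad F_{\mathbf D}(\theta)=\mathscr L_{\mathbf D}(\theta)+\tfrac12\|\theta\|^2 .
$$

Here $\mu$ is the uniform law on $k$-dimensional subspaces of $\mathbb R^d$, and $\operatorname{Pr}_E$ is the orthogonal projection. The case $k=1$ is $SW_p^p$, and the case $k=d$ is $W_p^p$.

### 1.1 Contributions

We determine the minimax rate for privately finding a stationary point of $F_{\mathbf D}$ (Theorem 4.1). With $N=n\varepsilon$, it is given by the following table.

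| $\mathsf R(N)$ | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $p\ge2$ | $\dfrac{\log N}{N}$ | $\dfrac1{\sqrt N\log N}$ | $\dfrac1{\sqrt N}$ |
| $1<p<2$ | $N^{1-p}$ | $N^{1/p-1}$ | $N^{1/p-1}$ |

**1) Slicing is necessary.** Reaching gradient norm $\alpha$ takes about $1/(\alpha\varepsilon)$ records with $SW_2^2$, and about $1/(\alpha^2\varepsilon)$ with $W_2^2$ in any dimension $d\ge2$. The quadratic loss already occurs when random lines are replaced by random planes.

**2) The threshold $p=2$.** The extension proposed in [1] keeps a rate close to $1/n$ exactly when $p\ge2$.

**3) Matching algorithms, including the logarithms.** Every entry is attained under pure differential privacy. The planar entry rests on a geometric fact, of which we prove both directions: the least diameter of points $z_0,\dots,z_K\in\mathbb R^2$ with $\|z_i-z_j\|^2\ge|i-j|$ has order $\sqrt K\log K$.

### 1.2 Related Work

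The closest work is [1], which bounds the sensitivity for $k=1$, $p=2$ and gives no lower bound for arbitrary algorithms. Earlier, [4] privatized the value of the sliced distance. Private minimax rates have recently been obtained for smooth transport maps [5], Wasserstein testing [6] and synthetic data [7]. These results do not cover the training of a map applied to private records. We know of no earlier lower bound for our problem beyond the order $1/N$ of mean estimation.

Private stationary points of smooth finite sums are studied in [8, 9]. Our algorithms use the exponential mechanism [10]. We borrow the idea of a private warm start from [9] and that of iterated localization from [11], and combine the latter with Ekeland's penalization [12]. One of our lower bounds is a packing argument in the style of [13].

Our hard instance is inspired by Whitney's function that is nonconstant on a connected set of critical points [14], and by Assouad's snowflake embeddings [15]. Bates [16] proved Sard's theorem for $C^{1,1}$ functions on the plane. Lemma 6.1 is a quantitative version at this borderline regularity; see [17] for quantitative Sard theorems in general. Parametrizing optimal pairs by their midpoints goes back to Minty [18]. Stability and instability of transport maps and potentials are studied in [19, 20, 21], with assumptions on a density or on the shape of a support. Proposition 6.2 applies to arbitrary point clouds.

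## 2 Differential Privacy

We write $\mathbf D\sim\tilde{\mathbf D}$ if the datasets differ by the replacement of one record in one of the two samples. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(\mathbf D)\in A)\le e^\varepsilon\mathbb P(M(\tilde{\mathbf D})\in A)+\delta$ for all such pairs and all events $A$. It is $\varepsilon$-DP if $\delta=0$. Budgets add up under adaptive composition. We use two further standard facts [3, 10].

**Lemma 2.1 (Exponential mechanism).** *Suppose that $|S_{\mathbf D}-S_{\tilde{\mathbf D}}|\le\Delta$ on a set $\Theta$ whenever $\mathbf D\sim\tilde{\mathbf D}$. Sampling $\hat\theta\in\Theta$ with density proportional to $\exp(-\varepsilon S_{\mathbf D}/(2\Delta))$ is $\varepsilon$-DP. If $\Theta$ is finite, then with probability at least $1-w$,*
$$S_{\mathbf D}(\hat\theta)\le\min_\Theta S_{\mathbf D}+\frac{2\Delta}{\varepsilon}\log\frac{|\Theta|}{w}.$$

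**Lemma 2.2 (Group privacy).** *If $M$ is $(\varepsilon,\delta)$-DP and $\mathbf D,\tilde{\mathbf D}$ differ in at most $m$ records, then*
$$\mathbb P(M(\mathbf D)\in A)\le e^{m\varepsilon}\,\mathbb P(M(\tilde{\mathbf D})\in A)+(e^{m\varepsilon}-1)\,\delta/\varepsilon .$$

Throughout, $0<\varepsilon\le1$, $N=n\varepsilon$ and $q=\min\{p,2\}$. Positive constants $c,C$ depend only on $(p,k,d,r)$, and $N$ is assumed to exceed such a constant.

## 3 Wasserstein Gradients and Stationary Points

A model is *admissible* if, for every record, $\theta\mapsto g_\theta(x)$ and $\theta\mapsto h_\theta(z)$

(i) take values in the unit ball,

(ii) have Jacobians of spectral norm at most $1$, and

(iii) have $1$-Lipschitz Jacobians.

Optimal plans need not be unique. Let $\partial F_{\mathbf D}(\theta)$ be the set of all vectors
$$
\xi=\theta+\int\sum_{i,j}\pi^E_{ij}\,\nabla_\theta\big\|\operatorname{Pr}_E(g_\theta(x_i)-h_\theta(z_j))\big\|^p\,d\mu(E),
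$$
where $E\mapsto\pi^E$ is a measurable choice of optimal plans at $\theta$. We call $\theta$ *$\alpha$-stationary* if some $\xi\in\partial F_{\mathbf D}(\theta)$ has $\|\xi\|\le\alpha$. Ties are thus resolved in the algorithm's favor.

**Proposition 3.1.** *There is $\Lambda=\Lambda(p)$ such that the following hold for admissible models.*

*(a) The loss $\mathscr L_{\mathbf D}$ is $\Lambda$-Lipschitz with values in $[0,2^p]$, and $|F_{\mathbf D}-F_{\tilde{\mathbf D}}|\le2^p/n$ if $\mathbf D\sim\tilde{\mathbf D}$.*

*(b) If $\xi\in\partial F_{\mathbf D}(\theta)$, $\|v\|\le1$ and $0<s\le1$, then*
$$F_{\mathbf D}(\theta+v)\le F_{\mathbf D}(\theta)+\langle\xi,v\rangle+\Lambda\|v\|^q,\tag{1}$$
$$\|\xi\|\le\frac1s\max_{\|v'\|\le s}\big(F_{\mathbf D}(\theta)-F_{\mathbf D}(\theta+v')\big)+\Lambda s^{q-1}.\tag{2}$$

By (a), the minimizers of $F_{\mathbf D}$ lie in the ball $B_0=B(0,2^p)$, and $F_{\mathbf D}$ is differentiable almost everywhere. By (1), $\partial F_{\mathbf D}=\{\nabla F_{\mathbf D}\}$ at points of differentiability.

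## 4 Minimax Rates for Private Wasserstein Learning

For a given model, let $\alpha^*(n,\varepsilon,\delta)$ be the infimum of the $\alpha$ such that some $(\varepsilon,\delta)$-DP mechanism returns, on every dataset, an $\alpha$-stationary point with probability at least $3/4$.

All our lower bounds use one admissible model. Records of $\mathbf X$ are pairs $x=(x^0,x^1)\in\mathbb R^d\times\mathbb R^d$ with $\|x^0\|+\|x^1\|\le1$, the set $\mathcal Z$ is the unit ball, and
$$g_\theta(x)=x^0+x^1\tanh\theta_1,\qquad h_\theta(z)=z.\tag{3}$$

**Theorem 4.1.** *Let $p>1$, $1\le k\le d$ and $r\ge1$, and let $\mathsf R(N)$ be given by the table in Section 1.1.*

*(a) For the model (3), $\alpha^*(n,\varepsilon,0)\ge c\,\mathsf R(N)$, even if $\mathbf Z$ is public. If $k\ge2$ or $p<2$, the same bound holds for $\alpha^*(n,\varepsilon,\delta)$ whenever $\delta\le\varepsilon/30$.*

*(b) For every admissible model, $\alpha^*(n,\varepsilon,0)\le C\,\mathsf R(N)$, with both samples protected.*

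**Remark 4.2 (The assumptions).** Conditions (i) and (ii) are those of [1], normalized. Condition (iii) is the usual smoothness condition for stationarity, and imposing it only strengthens part (a). Weight decay excludes the trivial answer of sending $\theta$ to infinity, where a bounded model saturates.

**Remark 4.3 (The hard instances are well conditioned).** For $W_2^2$ with $d\ge2$, each of our two hard objectives has a unique stationary point $\theta^\pm$, and $\|\xi\|\ge\frac12\|\theta-\theta^\pm\|$ everywhere. Moreover, $\|\theta^+-\theta^-\|\ge c\,\mathsf R(N)$. The lower bound therefore also applies to estimating the minimizer.

## 5 Lower Bounds via Transport Along a Snowflake

Place targets $y_0,\dots,y_K$ along a curve with step about $\lambda$, and put a source at the midpoint of each step. One more source, the *switch*, sits at $y_0$ or at $y_K$. Its position decides whether every other source is matched forward or backward. If the parameter slides the sources along the curve, the switch changes the gradient by about $\lambda^{q-1}$.

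To defeat every algorithm, this effect must persist while the sources slide by a constant fraction of $\lambda$. The dual potential then drifts by about $\lambda^q$ per step. Shortcuts between distant parts of the curve become profitable unless $\|y_i-y_j\|^q\gtrsim|i-j|\lambda^q$. We therefore need a curve with this separation that is folded as tightly as possible.

For $\ell=\min\{k,3\}$, let
$$
\mathsf{rad}(T)=\begin{cases}T&\text{if }\ell=1,\\ \sqrt T\log T&\text{if }\ell=q=2,\\ T^{1/q}&\text{otherwise.}\end{cases}
$$

**Lemma 5.1.** *There is a $C^1$ curve $\Gamma:[0,\infty)\to\mathbb R^\ell$ such that $\|\Gamma'\|\le1$, the derivative $\Gamma'$ is $64$-Lipschitz, and*
$$\|\Gamma(s)-\Gamma(s')\|\ge\tfrac18\min\{|s-s'|,|s-s'|^{1/q}\},\qquad \sup_{s\le T}\|\Gamma(s)\|\le C_\Gamma\,\mathsf{rad}(T)\quad(T\ge2).$$

**Proposition 5.2.** *Suppose that $k\ge2$ or $p<2$. In the model (3), there are datasets $\mathbf D^+,\mathbf D^-$ that share $\mathbf Z$, differ in $\lfloor1/\varepsilon\rfloor$ records, and have no common $c\,\mathsf{rad}(N)^{1-q}$-stationary point.*

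In these cases $\mathsf{rad}(N)^{1-q}=\mathsf R(N)$. The remaining case uses many datasets.

**Proposition 5.3.** *Let $k=1$, $p\ge2$ and $2\le m\le n/8$. In the model (3), there are a dataset $\mathbf D$ and at least $cn/m$ datasets, each obtained by replacing $2m$ records of its first sample, whose sets of $(cm/n)$-stationary points are pairwise disjoint.*

## 6 Matching Private Algorithms

Sampling with density proportional to $e^{-cNF_{\mathbf D}}$ achieves $N^{1/q-1}$ for every $k$. This covers three entries of the table. For the other three, we use the fact that the influence of one record is nearly constant on small sets of parameters. Define
$$
\omega(\rho)=n\sup_{\mathbf D\sim\tilde{\mathbf D}}\ \sup_{\|\theta-\theta'\|\le\rho}\big|(F_{\mathbf D}-F_{\tilde{\mathbf D}})(\theta)-(F_{\mathbf D}-F_{\tilde{\mathbf D}})(\theta')\big| .
$$
On the ball $B(\theta_0,\rho)$, the score $F_{\mathbf D}(\cdot)-F_{\mathbf D}(\theta_0)$ has sensitivity at most $\omega(\rho)/n$. In the plane, $\omega$ is controlled by the following converse to Lemma 5.1.

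**Lemma 6.1.** *Let $K\ge2$. If $z_0,\dots,z_K$ lie in a planar disc of radius $R$ and $\|z_i-z_j\|^2\ge|i-j|$ for all $i,j$, then $R\ge c\sqrt K\log K$.*

**Proposition 6.2.** *Consider an admissible model.*

*(a) If $k=1$, then $\omega(\rho)\le C\rho^{q-1}$ for all $\rho>0$.*

*(b) If $k=2$ and $p\ge2$, then $\omega(\rho)\le C/\log^2(1/\rho)$ for $0<\rho\le1/2$.*

For $p\ge2$, part (a) says that $F_{\mathbf D}-F_{\tilde{\mathbf D}}$ is $(C/n)$-Lipschitz. This extends the sensitivity bound of [1] to $SW_p^p$ wherever the gradients exist.

## 7 Conclusion

Among the losses considered here, those that allow private learning at a rate close to $1/n$ are exactly the one-dimensional sliced losses with $p\ge2$. In this sense the setting of [1] cannot be enlarged further.

Our rates concern worst-case datasets and fixed $r$ and $d$. We do not determine the dependence on these dimensions, and we make no claim that the algorithms are efficient when $r$ is large. We also leave open the logarithmic factor for $k=1$, $p\ge2$ when $\delta>0$.

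## A Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 3.1.** Each cost $\theta\mapsto\|\operatorname{Pr}_E(g_\theta(x)-h_\theta(z))\|^p$ takes values in $[0,2^p]$ and has a bounded gradient. Each record carries mass $1/n$. Minimizing over plans and averaging over $E$ gives (a).

The gradient of $\|\cdot\|^p$ is $(q-1)$-Hölder on bounded sets. By (ii) and (iii), the gradient of each cost therefore varies by at most $C\|v\|^{q-1}$ between $\theta$ and $\theta+v$. The plans defining $\xi$ remain feasible at $\theta+v$, which gives (1). Taking $v=-s\xi/\|\xi\|$ gives (2). ∎

### A.2 Proofs of Section 5

**Proof of Lemma 5.1.** *A lattice path.* We insert gaps into Peano's construction. We build nested nearest-neighbor paths $\mathcal P_l$ in $\mathbb Z^\ell$. The path $\mathcal P_l$ has $K_l$ edges and runs from $0$ to a point $w$ inside the box $\prod_a[0,w_a]$. Its vertices satisfy
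$$\|v_i-v_j\|_1^q\ge|i-j|.\tag{4}$$

Let $\mathcal P_0$ be the edge $[0,e_1]$. Given $\mathcal P_l$, take the axis $a\equiv l\pmod\ell$ and the least positive integer $G_l$ with $G_l^q\ge3K_l+2G_l$. Form $\mathcal P_{l+1}$ by concatenating:

1. the path $\mathcal P_l$;
2. a segment of length $G_l$ in direction $e_a$;
3. the mirror image of $\mathcal P_l$ in $\{x_a=w_a+G_l/2\}$, traversed backward;
4. a second segment of length $G_l$ in direction $e_a$;
5. the translate $\mathcal P_l+(2w_a+2G_l)e_a$.

Then $K_{l+1}=3K_l+2G_l$, and $w_a$ becomes $3w_a+2G_l$.

We check (4) for $i<j$. If the path from $v_i$ to $v_j$ contains a whole new segment, their $a$-coordinates differ by at least $G_l$, and $G_l^q\ge K_{l+1}$. If it lies within one new segment, (4) is clear. Otherwise it consists of $u\ge0$ edges of a segment, a subpath from $y$ to $y'$ in one copy of $\mathcal P_l$, and $u'\ge0$ edges of a segment. If $u>0$, then $y$ has the least $a$-coordinate in its copy. If $u'>0$, then $y'$ has the greatest. Hence $\|v_j-v_i\|_1=u+\|y'-y\|_1+u'$, and (4) follows by induction and the superadditivity of $s\mapsto s^q$.

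We have $K_l\ge3^l$ and $G_l\le CK_l^{1/q}$. Thus $K_{l+1}\le3K_l(1+C3^{-l(1-1/q)})$, which gives $K_l\le C3^l$. Each side of the box is tripled once every $\ell$ steps. For $l\ge1$, the box of $\mathcal P_l$ therefore has diameter at most
$$C\sum_{i=0}^{l}3^{i/q}\,3^{(l-i)/\ell}\le C\,\mathsf{rad}(3^l).$$

*Smoothing.* Let $\gamma$ parametrize $\bigcup_l\mathcal P_l$ at unit speed, and put $\Delta=\|\gamma(s)-\gamma(s')\|$. The path is self-avoiding by (4). On equal or consecutive edges, $\Delta\ge|s-s'|/\sqrt2$. On other pairs of edges, $\Delta\ge1$, and (4) at the nearest vertices gives $|s-s'|^{1/q}\le2+\sqrt3\Delta\le4\Delta$. So in all cases $\Delta\ge\frac14\min\{|s-s'|,|s-s'|^{1/q}\}$.

Set $\Gamma(s)=32\int_s^{s+1/32}\gamma$. The bounds on $\Gamma'$ and on $\sup\|\Gamma\|$ follow directly, and $\|\Gamma-\gamma\|\le1/64$. If $|s-s'|\ge1/2$, then $\Delta\ge1/8$, so $\|\Gamma(s)-\Gamma(s')\|\ge\Delta/2$. If $s<s'<s+1/2$, then on $[s,s'+1/32]$ the derivative $\gamma'$ takes at most two values $b,b'$, with $\langle b,b'\rangle\ge0$. Thus $\langle\Gamma',b+b'\rangle\ge1$ on $[s,s']$, and $\|\Gamma(s)-\Gamma(s')\|\ge|s-s'|/2$. ∎

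**Proof of Proposition 5.2.** View $\mathbb R^\ell$ as a subspace of $\mathbb R^d$. The constants $\eta,\kappa,\varrho\in(0,1/32]$ are fixed in Step 4.

*Step 1: the datasets.* Let $m=\lfloor1/\varepsilon\rfloor$ and $K=\lfloor n/(2m)\rfloor-1$. Then $K\le N$, $(K+1)m\le n/2$ and $Km\ge n/4$. Set
$$
\lambda=\frac{\eta\varrho}{C_\Gamma\,\mathsf{rad}(N)},\qquad y_j=\frac\lambda\eta\,\Gamma(j\eta),\qquad \tau_i=\frac{y_i-y_{i-1}}\lambda,\qquad u_i=\frac{y_{i-1}+y_i}2,
$$
for $0\le j\le K$ and $1\le i\le K$. By Lemma 5.1,
$$
\|y_j\|\le\varrho,\qquad\|y_i-y_j\|\ge\tfrac\lambda8|i-j|^{1/q},\qquad\tfrac18\le\|\tau_i\|\le1,\qquad\|\tau_{i+1}-\tau_i\|\le64\eta.\tag{5}
$$
Let $b=(y_K-y_0)/\|y_K-y_0\|$ and $s=\varrho\tanh\theta_1$.

The targets are $m$ copies of each $y_j$ and $n-(K+1)m$ copies of $b/4$. The sources are:

- the *chain*: $m$ copies of $u_i+\kappa s\tau_i$ for each $i$;
- the *switch*: $m$ copies of $y_K$ in $\mathbf D^+$, and of $y_0$ in $\mathbf D^-$;
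- the *anchor*: $n-(K+1)m$ copies of $b/4+sb$.

Finally, shift all sources by a vector $\zeta$. If $p\le2$, take $\zeta=0$. If $p>2$, then $d\ge2$, and we take $\zeta\perp b$ with $\|\zeta\|=1/4$. All these points come from valid records of (3).

The *reference plan* sends the anchor to $b/4$ and the switch to its own endpoint. It sends the $i$-th chain cluster to $y_{i-1}$ for $\mathbf D^+$, and to $y_i$ for $\mathbf D^-$.

*Step 2: a reduced cost.* Below, positions refer to the unshifted sources. Put $c_E(z)=\|\operatorname{Pr}_Ez\|^p$ if $p\le2$. If $p>2$, put
$$
c_E(z)=\|\operatorname{Pr}_E(\zeta+z)\|^p-\|\operatorname{Pr}_E\zeta\|^p-p\|\operatorname{Pr}_E\zeta\|^{p-2}\langle\operatorname{Pr}_E\zeta,z\rangle .
$$
Subtracting an affine function of the displacement does not change the optimal plans. The function $c_E$ is convex, and for $\|z\|\le1$,
$$0\le c_E(z)\le C\|z\|^q,\qquad\|\nabla c_E(z)\|\le C\,c_E(z)^{1-1/q}.\tag{6}$$
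For $p\le2$ this is immediate. For $p>2$, let $L$ bound the Hessian on $B(0,2)$. The first bound is Taylor's inequality. The second follows from $0\le c_E(z-\nabla c_E(z)/L)\le c_E(z)-\|\nabla c_E(z)\|^2/(2L)$.

Call $E$ *$a$-good* if $c_E(z)\ge a\|z\|^q$ for all $z\in\mathbb R^\ell$. For $p>2$, convexity of $t\mapsto t^{p/2}$ gives $c_E(z)\ge\frac p2\|\operatorname{Pr}_E\zeta\|^{p-2}\|\operatorname{Pr}_Ez\|^2$. Since $\ell\le k$, almost every $\operatorname{Pr}_E$ is injective on $\mathbb R^\ell$. Hence $\mu(\text{not }a\text{-good})\to0$ as $a\to0$. This is uniform in the direction of $\zeta$, by rotation invariance.

Given an optimal plan $\pi^E$, define
$$
A_E=\sum_{u\in\text{anchor},\,y}\pi^E(u,y)\langle\nabla c_E(u-y),b\rangle,\qquad
B_E=\sum_i\sum_{u\in\text{cluster }i,\,y}\pi^E(u,y)\langle\nabla c_E(u-y),\tau_i\rangle .
$$
The mean velocity of the sources is parallel to $b$, because $\sum_i\tau_i$ is. For $p>2$, the $\mu$-average of $\|\operatorname{Pr}_E\zeta\|^{p-2}\operatorname{Pr}_E\zeta$ is parallel to $\zeta$ by symmetry. The subtracted affine term therefore contributes nothing to the gradient. Every $\xi\in\partial F_{\mathbf D^\pm}(\theta)$ thus satisfies
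$$\xi_1=\theta_1+\frac{\varrho}{\cosh^2\theta_1}\,\Xi,\qquad\Xi=\int(A_E+\kappa B_E)\,d\mu(E).\tag{7}$$

The reference plan has reduced cost at most $C(\lambda+|s|)^q$, and hence so does $\pi^E$. By (6) and Jensen's inequality,
$$|A_E|+|B_E|\le C_0(\lambda+|s|)^{q-1}\tag{8}$$
for every $E$, where $C_0\ge1$ does not depend on $\eta,\kappa,\varrho$.

*Step 3: rigidity of the chain.* Fix $a\in(0,1]$. Let $\eta,\kappa$ be small enough in terms of $a$, and let $N$ be large. We claim that if $E$ is $a$-good and $|s|\le\lambda$, the reference plan is the only optimal transport of the chain and the switch to the points $y_j$.

Write $C_{i,j}=c_E(u_i+\kappa s\tau_i-y_j)$ and $\sigma=a\lambda^q/512$. We first show that, for $\nu\ge1$,
$$C_{i,i+\nu}-C_{i,i}\ge\nu\sigma,\qquad C_{i,i-1-\nu}-C_{i,i-1}\ge\nu\sigma.\tag{9}$$
The two inequalities have the same proof, so consider the first. If $\nu\ge256$, then (5) gives $\|u_i+\kappa s\tau_i-y_{i+\nu}\|\ge\lambda\nu^{1/q}/16$, so $C_{i,i+\nu}\ge2\nu\sigma$. Since $C_{i,i}\le C\lambda^q$, this proves (9) for $\nu\ge\nu_0(a)$.

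For $0\le\nu<\nu_0$, (5) gives
$$u_i+\kappa s\tau_i-y_{i+\nu}=-(2\nu+1)\tfrac\lambda2\tau_i+O_a\big((\eta+\kappa)\lambda\big).$$
Convexity and $c_E(0)=0$ give $c_E((2\nu+1)z)\ge(2\nu+1)c_E(z)$. By (6),
$$C_{i,i+\nu}-C_{i,i}\ge2\nu\,c_E(-\lambda\tau_i/2)-O_a\big((\eta+\kappa)\lambda^q\big)\ge4\nu\sigma-O_a\big((\eta+\kappa)\lambda^q\big).$$
This proves (9) when $\eta$ and $\kappa$ are small.

Define potentials by $\psi_0=0$ and $\psi_i-\psi_{i-1}=C_{i,i}-C_{i,i-1}$. Then
$$|\psi_i-\psi_{i-1}|\le C\kappa\lambda^q+|c_E(\lambda\tau_i/2)-c_E(-\lambda\tau_i/2)|<\sigma.$$
Indeed, the last difference is zero if $p\le2$. If $p>2$, it is $o(\lambda^2)$ uniformly in $E$, because $\|\cdot\|^p$ is $C^2$.

By (9), $j\mapsto C_{i,j}-\psi_j$ is minimized exactly at $i-1$ and $i$. For a switch at $y_{j_0}$, (5) gives $c_E(y_{j_0}-y_j)\ge8\sigma|j-j_0|$. So $j\mapsto c_E(y_{j_0}-y_j)-\psi_j$ is minimized only at $j_0$.

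Subtracting $\psi_j$ changes the cost of all plans by the same amount. The reference plan uses only the minimizing pairs, so it is optimal and every optimal plan uses only these pairs. The switch then fills its endpoint, and the marginal constraints force the remaining clusters one at a time. This proves the claim.

*Step 4: the constants.* Make the following choices in order.

1. Choose $a_0\le1$ with $\mu(a_0\text{-good})\ge1/2$, and put $c_0=a_0/1024$.
2. Choose $a\le a_0$ with $\mu(\text{not }a\text{-good})\le c_0/(16C_0)$.
3. Choose $\eta,\kappa$ as in Step 3, with $\kappa\le a_0/(32C_0)$.
4. Choose $a'\le a$ with $\mu(\text{not }a'\text{-good})\le\kappa c_0/(16C_0)$.
5. Choose $\varrho$ so that $c_E(z)<a'/64$ whenever $\|z\|\le3\varrho$.

The anchor and its targets form one group of points, and all other points form a second. Source-to-target distances are at most $3\varrho$ within a group and at least $1/8$ across groups. Each group has equal source and target mass, so a plan that crosses in one direction also crosses in the other. If $E$ is $a'$-good, uncrossing lowers the cost. For such $E$, optimal plans therefore respect the groups, and
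$$A_E=\Big(1-\frac{(K+1)m}n\Big)\langle\nabla c_E(sb),b\rangle,\qquad sA_E\ge\tfrac12c_E(sb)\ge0.\tag{10}$$

*Step 5: no common stationary point.* Suppose that $|s|\ge\lambda$. By (8) and (10), for either dataset,
$$\operatorname{sign}(s)\,\Xi\ge\Big(\frac{a_0}4-4C_0\kappa\Big)|s|^{q-1}\ge\frac{a_0}8\lambda^{q-1}.$$
The two terms of $\xi_1$ in (7) have the same sign. Considering $|\theta_1|\ge1$ and $|\theta_1|<1$ separately gives $|\xi_1|\ge c\lambda^{q-1}$.

Suppose now that $|s|\le\lambda$, so that $|\theta_1|\le1$. If $E$ is $a$-good, Steps 3 and 4 give
$$B_E^\pm=\frac mn\sum_i\big\langle\nabla c_E\big((\kappa s\pm\lambda/2)\tau_i\big),\tau_i\big\rangle .$$
Since $\langle\nabla c_E(z),z\rangle\ge c_E(z)$, we have $\pm B_E^\pm\ge0$. If $E$ is $a_0$-good, then $\pm B^\pm_E\ge\frac14a_0\,8^{-q}(\lambda/4)^{q-1}\ge c_0\lambda^{q-1}$. Using (8) for the subspaces that are not $a$-good,
$$\int(B_E^+-B_E^-)\,d\mu\ge\tfrac34c_0\lambda^{q-1}.$$
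By (10), $A_E^+=A_E^-$ for $a'$-good $E$. So (8) gives $\int|A_E^+-A_E^-|\,d\mu\le\frac14\kappa c_0\lambda^{q-1}$. By (7), $\xi_1^+-\xi_1^-\ge c\lambda^{q-1}$ for all choices of $\xi^\pm\in\partial F_{\mathbf D^\pm}(\theta)$.

In both cases, $\theta$ is not $c'\lambda^{q-1}$-stationary for both datasets. Since $\lambda=c/\mathsf{rad}(N)$, the proposition follows. ∎

**Proof of Remark 4.3.** Here $E=\mathbb R^d$ and $c_E=\|\cdot\|^2$. For $|s|\le\lambda$, the function $\Xi$ is affine in $s$, has slope in $[0,4]$, and is $O(\lambda)$. So $d\xi_1/d\theta_1\in[1/2,2]$ there. For $|s|\ge\lambda$, Step 5 shows that $\xi_1/\theta_1\ge1$. The other coordinates satisfy $\xi_l=\theta_l$. This gives uniqueness and the bound on $\|\xi\|$. The separation of $\theta^\pm$ follows from $\xi_1^+-\xi_1^-\ge c\lambda$. ∎

**Proof of Proposition 5.3.** All points lie on the axis $\mathbb Re_1$. Projection onto a random line multiplies all costs by an almost surely positive factor, whose mean we denote by $\mu_p$.

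Let $n_0=\lfloor n/2\rfloor$ and $t=t(\theta_1)=\kappa\tanh\theta_1$, with $\kappa\le1/2$ small. Put $n_0$ targets at $1$ and the others at $-1$. Put $n-n_0$ sources at $t$, and the others at fixed positions $u_1,\dots,u_{n_0}\in[-1,1]$.

Optimal plans send the $n_0$ largest sources to $1$. The number $S$ of moving sources sent there, averaged over the lines, therefore satisfies
$$\#\{i:u_i<t\}\le S\le\#\{i:u_i\le t\}.$$
With $Q(t)=(1+t)^{p-1}+(1-t)^{p-1}$, we obtain
$$
\xi_1=\theta_1+\frac{p\mu_pt'}n\Big[(n-n_0-S)(1+t)^{p-1}-S(1-t)^{p-1}\Big]=\frac{B(\theta_1)}n\big(G(\theta_1)-S\big),
$$
where
$$B=p\mu_p\,t'\,Q(t),\qquad G=\frac{n\theta_1}B+(n-n_0)\frac{(1+t)^{p-1}}{Q(t)}.$$
We have $t'=(\kappa^2-t^2)/\kappa$ and $|Q'(t)/Q(t)|\le C|t|$. For small $\kappa$, the function $B$ thus decreases in $|\theta_1|$. It follows that $G$ is an increasing bijection of $\mathbb R$.

Define $\mathbf D$ by $u_i=t(G^{-1}(i))$. For each multiple $a$ of $2m$ with $0\le a\le n_0-2m$, define $\mathbf D_a$ by moving $u_{a+1},\dots,u_{a+m}$ to $-1$ and $u_{a+m+1},\dots,u_{a+2m}$ to $1$. For $\mathbf D_a$, we have $S\ge G+m-1$ when $G\le a$, and $S\le G-m$ when $G\ge a+2m$.

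At any $1$-stationary point, $|\theta_1|\le C$, and so $B(\theta_1)\ge c$. For a small enough constant $c'$, every $(c'm/n)$-stationary point of $\mathbf D_a$ therefore has $G(\theta_1)\in(a,a+2m)$. These intervals are disjoint. ∎

**Proof of Theorem 4.1(a).** In the setting of Proposition 5.2, suppose a mechanism succeeds on both datasets. Apply Lemma 2.2 to the set of near-stationary points of $\mathbf D^+$. This gives $3/4\le e/4+(e-1)/30<0.74$, a contradiction.

For $k=1$ and $p\ge2$, use Proposition 5.3 with $m=\lceil\log N/(4\varepsilon)\rceil$. Suppose an $\varepsilon$-DP mechanism succeeds on all its datasets. On input $\mathbf D$, it then gives probability at least $\frac34e^{-2m\varepsilon}\ge cN^{-1/2}$ to each of at least $cN/\log N$ disjoint sets. This is impossible for large $N$. Hence $\alpha^*\ge cm/n\ge c\log N/N$. ∎

### A.3 Proofs of Section 6

**Proof of Lemma 6.1.** Let $\mathsf d(z)=\min_i\|z-z_i\|$ and
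$$W(z)=\min_i\big(i+4\|z-z_i\|^2\big).$$
The hypothesis gives $W(z_i)=i$. If $i$ attains the minimum at $z$ and $z_j$ is nearest to $z$, then
$$4\|z-z_i\|^2\le\|z_i-z_j\|^2+4\mathsf d(z)^2\le2\|z-z_i\|^2+6\mathsf d(z)^2.$$
Hence $\|\nabla W\|\le8\sqrt3\,\mathsf d\le14\,\mathsf d$ almost everywhere.

Let $s_l=4^l$, and let $J$ be the largest integer with $s_J^2\le K$. Writing $|\cdot|$ for area, set
$$
\Omega_l(t)=\{\mathsf d\le s_l,\ |W-t|\le s_l^2\},\qquad A_l=\inf_{t\in[0,K]}\frac{|\Omega_l(t)|}{s_l^2},\qquad b_l=\frac{\mathsf d}{s_l}\,\mathbf 1_{\{\mathsf d\le2s_l\}}.
$$
If $|i-t|\le1/2$, then $\Omega_0(t)$ contains $B(z_i,1/10)$. So $A_0\ge\pi/100$.

Let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. The function $f=\chi(\mathsf d/s_l)\,\chi((W-t)/s_l^2)$ is Lipschitz, has compact support, and equals $1$ on $\Omega_l(t)$. Almost everywhere,
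$$\|\nabla f\|\le\frac{15}{s_l}\,b_l\,\mathbf 1_{\{|W-t|\le2s_l^2\}}.$$
The planar Sobolev inequality $\|f\|_{L^2}\le\|\nabla f\|_{L^1}$ now gives
$$\int_{\{|W-t|\le2s_l^2\}}b_l\ \ge\ \frac{s_l^2\sqrt{A_l}}{15}\qquad\text{for all }t\in[0,K].\tag{11}$$

Fix $l<L\le J$ and $t\in[0,K]$. The interval $[0,K]\cap[t-s_L^2/2,\,t+s_L^2/2]$ has length at least $s_L^2/2$. It contains at least $s_L^2/(10s_l^2)$ points spaced $5s_l^2$ apart. The regions of integration in (11) for these points are disjoint and lie in $\{|W-t|\le s_L^2\}$. Summing over them,
$$\int_{\{|W-t|\le s_L^2\}}b_l\ \ge\ \frac{s_L^2\sqrt{A_l}}{150}.$$
A geometric sum gives $\sum_{l<L}b_l\le3\cdot\mathbf 1_{\{\mathsf d\le s_L\}}$. Therefore
$$A_L\ge\frac1{450}\sum_{l<L}\sqrt{A_l},$$
and induction yields $A_L\ge(L+1)^2/1800^2$ for all $L\le J$.

Finally, $[0,K]$ contains at least $K/(3s_J^2)$ points spaced $3s_J^2$ apart, and their sets $\Omega_J(t)$ are disjoint. Since $\sqrt K\le\|z_K-z_0\|\le2R$,
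$$\frac{KA_J}3\le|\{\mathsf d\le s_J\}|\le\pi(R+\sqrt K)^2\le9\pi R^2 .$$
As $J+1\ge\log_{16}K$, the lemma follows. ∎

**Proof of Proposition 6.2.** It suffices to treat one subspace $E$. By symmetry, we may assume that the replaced record is a source. Since $\omega\le2^{p+1}$, we may also assume that $\rho$ is small. Primes denote quantities at $\theta'$. Between $\theta$ and $\theta'$, every point moves by at most $\rho$.

*(a)* Let $U_1\le\dots\le U_{n-1}$ be the common projected sources and $V_1\le\dots\le V_n$ the projected targets. Put $T(v)=V_{1+\#\{i:U_i<v\}}$ and $\phi(v)=p|v|^{p-1}\operatorname{sign}v$. The monotone matching is optimal. So $nW_p^p$ is a Lipschitz function of the position $v$ of the remaining source, with derivative $\phi(v-T(v))$ almost everywhere. If $u,\tilde u$ are the two versions of that source, the two values of $nW_p^p$ differ by
$$\int_{\tilde u}^u\phi(v-T(v))\,dv.$$

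Order statistics move by at most $\rho$, so $T(v-\rho)-\rho\le T'(v)\le T(v+\rho)+\rho$. Since $T$ is nondecreasing with values in $[-1,1]$, this gives $\int_{-1}^1|T-T'|\le6\rho$. The function $\phi$ is bounded and $(q-1)$-Hölder on $[-2,2]$. By Jensen's inequality, the displayed integral changes by at most $C\rho^{q-1}+C\rho$.

*(b) Reduction to potentials.* Index the sources by $0,\dots,n$, where $0$ and $1$ are the two versions of the replaced record. The cost matrices satisfy $|C_{ij}-C'_{ij}|\le\gamma$, with $\gamma=C\rho$.

Give mass $s$ to source $1$, mass $1-s$ to source $0$, and mass $1$ to every other source and every target. The optimal costs $\Phi_\theta(s)$ and $\Phi_{\theta'}(s)$ are piecewise affine on $[0,1]$. We must bound the difference of their increments over $[0,1]$. It suffices to bound the difference of their slopes at any $s\in(0,1)$ near which both are affine.

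Take optimal dual potentials $(\varphi,\psi)$ and $(\varphi',\psi')$ at $s$. Each dual objective is an affine minorant of the optimal cost that touches it at $s$. So the slopes are $\varphi_1-\varphi_0$ and $\varphi'_1-\varphi'_0$. Define $w=\varphi-\varphi'$ on sources and $w=\psi'-\psi$ on targets. We must bound the difference between the values of $w$ at sources $0$ and $1$.

Let $S_{ij}=C_{ij}-\varphi_i-\psi_j\ge0$ and $S'_{ij}\ge0$ be the slacks. For a source $i$ and a target $j$,
$$\big|S'_{ij}-S_{ij}-(w(i)-w(j))\big|\le\gamma.\tag{12}$$

*Every intermediate level has a nearly tight pair.* Let $\pi$ be the average of optimal plans for $C$ at $s-\iota$ and $s+\iota$, with $\iota>0$ small. It is optimal at $s$. Sources $0$ and $1$ are connected in its support. Otherwise the component of source $1$ would have equal source and target mass at both $s-\iota$ and $s+\iota$, which is impossible.

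Let $\pi'$ be optimal for $C'$ at $s$. Orient $\pi$ from sources to targets and $\pi'$ from targets to sources. The two plans have the same marginals, so together they form a circulation.

Let $t$ lie strictly between the values of $w$ at sources $0$ and $1$. Some arc of $\pi$ joins $\{w\le t\}$ and $\{w>t\}$. By conservation of flow, some arc enters $\{w>t\}$. There are two cases:

- it is an arc $i\to j$ of $\pi$, so that $S_{ij}=0$ and $w(i)\le t<w(j)$;
- it is an arc $j\to i$ of $\pi'$, so that $S'_{ij}=0$ and $w(j)\le t<w(i)$.

In either case, (12) gives
$$S_{ij}\le\gamma,\qquad|w(i)-t|\le\gamma,\qquad|w(j)-t|\le\gamma.\tag{13}$$
Let $z(t)\in E$ be the midpoint of this source and this target at $\theta$. Let $v(t)$ be the source minus the target.

*The midpoints are separated.* Take levels $t>\bar t$, with pairs $(i,j)$ and $(\bar\imath,\bar\jmath)$. By (12), (13) and $S'\ge0$, we have $S_{\bar\imath j}\ge t-\bar t-3\gamma$. Hence
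$$t-\bar t-5\gamma\le S_{i\bar\jmath}+S_{\bar\imath j}-S_{ij}-S_{\bar\imath\bar\jmath}=C_{i\bar\jmath}+C_{\bar\imath j}-C_{ij}-C_{\bar\imath\bar\jmath}.$$
Put $y=z(t)-z(\bar t)$ and $\bar v=(v(t)+v(\bar t))/2$. The function $\|\cdot\|^p$ is convex and has a bounded Hessian on $B(0,2)$. Therefore
$$C_{i\bar\jmath}+C_{\bar\imath j}=\|\bar v+y\|^p+\|\bar v-y\|^p\le2\|\bar v\|^p+C\|y\|^2\le C_{ij}+C_{\bar\imath\bar\jmath}+C\|y\|^2 .$$

Choose a longest progression of intermediate levels $t_0<\dots<t_K$ with spacing $6\gamma$. The midpoints lie in the unit disc of $E$ and satisfy $C\|z(t_a)-z(t_b)\|^2\ge\gamma|a-b|$. If $K\ge2$, Lemma 6.1 gives $K\log^2K\le C/\gamma$ after rescaling. So in all cases $K\le C/(\gamma\log^2(1/\gamma))$. The slopes differ by at most $6\gamma(K+2)\le C/\log^2(1/\rho)$. ∎

The algorithms need one more fact.

**Lemma A.1.** *Let $H:\mathbb R^r\to\mathbb R$ be locally Lipschitz, and let $s>0$. Suppose that $H(\theta+v)\le H(\theta)+\langle\nabla H(\theta),v\rangle+1$ for almost every $\theta$ and all $\|v\|=s$. Let $\hat\theta$ have density proportional to $e^{-H}$ on $B$, where $B$ is a ball or $\mathbb R^r$. Put $B^s=\{\theta:B(\theta,s)\subset B\}$. Then*
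$$\mathbb P\big(\hat\theta\in B^s,\ \|\nabla H(\hat\theta)\|>C/s\big)\le1/10 .$$

**Proof.** For $\|v\|=s$,
$$\mathbb E\Big[\mathbf 1_{B^s}(\hat\theta)\,e^{-\langle\nabla H(\hat\theta),v\rangle}\Big]\le e\,\frac{\int_{B^s}e^{-H(\theta+v)}d\theta}{\int_Be^{-H}}\le e.$$
Apply Markov's inequality to the $2r$ vectors $v=\pm se_l$. ∎

**Proof of Theorem 4.1(b).** Write $F=F_{\mathbf D}$.

*The rate $N^{1/q-1}$, for every $k$.* Sample with density proportional to $e^{-\beta F}$ on $\mathbb R^r$, where $\beta=N/2^{p+1}$. This is $\varepsilon$-DP by Proposition 3.1(a). By (1), Lemma A.1 applies with $s=(\beta\Lambda)^{-1/q}$. It gives $\|\nabla F(\hat\theta)\|\le C\beta^{1/q-1}$ with probability at least $9/10$.

*The rate $1/(\sqrt N\log N)$, for $k=2$ and $p\ge2$.* First run the exponential mechanism with score $F$ and budget $\varepsilon/2$ on a $(1/N)$-net of $B_0$ of size at most $(CN)^r$. With probability at least $9/10$, its output satisfies
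$$F(\theta_0)\le\min F+C\log N/N.\tag{14}$$
Let $\rho=N^{-1/4}$ and $\beta=cN\log^2N$. By Proposition 6.2(b), we can choose $c$ so that $4\beta\omega(\rho)\le N$. Sample $\hat\theta\in B(\theta_0,\rho)$ with density proportional to $e^{-H}$, where
$$H(\theta)=\beta\big(F(\theta)-F(\theta_0)\big)+N^{2/3}\|\theta-\theta_0\|^2 .$$
This step is $(\varepsilon/2)$-DP for every value of $\theta_0$.

Assume (14). Then $H\le C$ on $B(\theta_0,1/\beta)$, while $H\ge N^{1/6}/4-C\log^3N$ outside $B(\theta_0,\rho/2)$. So $\hat\theta\in B(\theta_0,\rho/2)$ with probability $1-o(1)$. Apply Lemma A.1 with $s=(\beta\Lambda+N^{2/3})^{-1/2}\le\rho/2$. With overall probability at least $4/5-o(1)$,
$$\|\nabla F(\hat\theta)\|\le\frac{C\sqrt\beta+2N^{2/3}\rho}{\beta}\le\frac C{\sqrt N\log N}.$$

*The rate $\log N/N$, for $k=1$ and $p\ge2$.* On the same net, use the exponential mechanism with score
$$S(\theta)=N\max_{\|v\|\le1/N}\big(F(\theta)-F(\theta+v)\big).$$
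Its sensitivity is at most $N\omega(1/N)/n\le C/n$. At a minimizer of $F$, letting $s\to0$ in (2) gives $\partial F=\{0\}$. By (1), the nearest net point has $F\le\min F+\Lambda/N^2$, and so has score at most $\Lambda/N$. With probability at least $3/4$, the output therefore has score at most $C\log N/N$. We conclude by (2) with $s=1/N$.

*The rate $N^{1-p}$, for $k=1$ and $p<2$.* Put $\alpha=N^{1-p}$. Call $\theta$ *$(a,x)$-optimal* if
$$F(\theta)\le F(\theta')+a\alpha\|\theta'-\theta\|+xN^{-p}\qquad\text{for all }\theta'.$$
The origin is $(0,(2N)^p)$-optimal. By (2) with $s=1/N$, every $\xi\in\partial F(\theta)$ at an $(a,x)$-optimal point satisfies
$$\|\xi\|\le(a+x+\Lambda)\,\alpha.\tag{15}$$

We describe a private step that halves $x$ whenever $x$ is at least a constant $x_0$. Let $\theta$ be $(a,x)$-optimal. Put $w=x^{-(2-p)/4}$, and suppose that $a+w\le1$. Define
$$H(\theta')=F(\theta')-F(\theta)+(a+w)\,\alpha\,\|\theta'-\theta\|.$$
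A global minimizer $\theta^*$ of $H$ satisfies $0\ge H(\theta^*)\ge w\alpha\|\theta^*-\theta\|-xN^{-p}$. It therefore lies in $B(\theta,\rho)$, where $\rho=x/(wN)$. By the triangle inequality, $\theta^*$ is $(1,0)$-optimal. Hence (1) and (15) give $H\le\min H+CN^{-p}$ on $B(\theta^*,1/N)$.

Run the exponential mechanism with score $H$ and budget $w\varepsilon$ on a $(1/N)$-net of $B(\theta,\rho)$ of size at most $(3x/w)^r$. By Proposition 6.2(a), the sensitivity is at most $C\rho^{p-1}/n$, whether or not $\theta$ is $(a,x)$-optimal. With probability at least $1-w$, the output $\theta^+$ satisfies
$$
H(\theta^+)-\min H\le CN^{-p}\big(1+x^{p-1}w^{-p}\log x\big)\le CN^{-p}x^{p/2}\log x\le\frac x2N^{-p},
$$
provided $x_0$ is large enough. By the triangle inequality, $\theta^+$ is then $(a+w,x/2)$-optimal.

Start at the origin and repeat this step until $x<x_0$. The successive values of $x$, $w$, $a$ and $\rho$ do not depend on the data. The values of $w$ form a geometric sequence whose sum is at most $1/4$ if $x_0$ is large enough. So $a+w\le1$ throughout, the total budget is at most $\varepsilon/4$, and all steps succeed with probability at least $3/4$. The final point is $(1,x_0)$-optimal, and hence $CN^{1-p}$-stationary by (15). ∎
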